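# A short proof of the asymptotic convergence rate of Dropout on shallow linear neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senen-Cerda and Sanders showed that gradient flow on the *Dropout* or *Dropconnect* objective of a shallow linear neural network converges exponentially near a generic minimizer, and they bounded the rate near balanced minimizers. We give a short, self-contained proof with the same rate. One completion of squares both identifies the minimizers and bounds the objective from below, so that tangent spaces, normal spaces and the full Hessian need not be computed. We use neither of the two original assumptions. We require only that the gap appearing in the rate is nonzero, and we show that the original statement is false without this condition.

## 1 Introduction

*Dropout* [10] and *Dropconnect* [17] regularize a neural network by deleting random nodes or edges at each training step. For a linear network with one hidden layer and whitened data, averaging over the deletions gives a matrix factorization problem with a quartic penalty. Its global minimizers were studied by Cavazza et al. [4] and determined by Mianjy, Arora and Vidal [12]. At a minimizer the singular values of the data are shrunk by a common amount, and all hidden nodes contribute equally.

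These minimizers are not isolated, so the Hessian is singular at each of them. Senen-Cerda and Sanders [14, Theorem 1] nevertheless obtained a local exponential convergence rate for the gradient flow. Their proof starts from [12] and places the balanced minimizers in a homogeneous space. It then computes the tangent spaces, the normal spaces and the Hessian, bounds a constrained minimization problem in eight matrix blocks, and applies a convergence theorem of Fehrman, Gess and Jentzen [9]. We know of no other proof. The purpose of this paper is to give a simpler one, which takes no result from [9], [12] or [14] as input.

### 1.1 Summary of results

Let $Y$ be the whitened data matrix and $W=(W_2,W_1)$ the weights of a network with $f$ hidden nodes. Write $a_i$ for the $i$th column of $W_2$ and $b_i$ for the $i$th column of $W_1^T$. The scaled risk of [14] is

$$
\mathcal I(W)=\|Y-W_2W_1\|^2+\lambda\sum_{i=1}^f\|a_i\|^2\|b_i\|^2. \tag{1}
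$$

If a node or edge is kept with probability $p\in(0,1)$, then $\lambda=(1-p)/p$ for *Dropout* and $\lambda=(1-p^2)/p^2$ for *Dropconnect*. Theorem 1 states that the flow

$$
\dot\theta_t=-\nabla\mathcal I(\theta_t), \tag{2}
$$

started near a generic minimizer, approaches the set of minimizers exponentially fast, at the rate found in [14]. The genericity condition is explicit: it suffices that the vectors $a_i$ cannot be divided into two mutually orthogonal groups.

The proof rests on one observation. When $\|a_i\|=\|b_i\|$ for all $i$, the penalty in (1) equals ordinary weight decay plus the sum of squares $\lambda\sum_i(\|a_i\|^2-c)^2$, up to a constant. For the right $c$, the loss with weight decay and this sum of squares can be minimized simultaneously. This yields quadratic growth of $\mathcal I$ away from its minimizers, which is all that the flow requires.

Several ingredients are known, although we prove them here.

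- Rescaling the hidden nodes and separating the Hessian into two groups of directions are both ideas used in [14].
- Rebjock and Boumal [13] showed that quadratic growth is equivalent to the nondegeneracy used in [9]. Our Proposition 2 is a direct version of what those two papers give together. Josz and Ouyang [11] also use submersions and symmetry to obtain growth without Hessians.
- The link between weight decay and the nuclear norm is classical [15]. For error bounds under weight decay, see Chen, Jiang and Wang [5] and the references there.
- Proposition 3 adapts facts from finite frame theory: equalization by plane rotations [1], regularity at frames with no orthogonal splitting [6, 16], and density of such frames, proved for unit norm tight frames in [3, Proposition 5.4].

**Outline of the paper.** Section 2 fixes notation. Section 3 states the theorem and compares it with the original. Section 4 presents the steps of the proof, and Section 5 concludes. Appendix A, which the proof does not use, treats the case of zero gap. Appendix B proves the propositions of Section 4.

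## 2 Preliminaries

### 2.1 Shallow linear networks

Throughout, $\lambda>0$, $Y\in\mathbb R^{e\times h}$ is nonzero, and $W\in\mathcal P=\mathbb R^{e\times f}\times\mathbb R^{f\times h}$. Unless stated otherwise, norms, inner products and the distance $d$ are Euclidean (Frobenius for matrices). We identify $W$ with the pair $(A,B)=(W_2,W_1^T)$.

For a positive diagonal $f\times f$ matrix $Q$, the *rescaling* $\pi_Q(A,B)=(AQ,BQ^{-1})$ is an invertible linear map that preserves $\mathcal I$.

### 2.2 The threshold and the gap

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, continued by zeros, and let $\kappa_j=(\sigma_1+\dots+\sigma_j)/j$. As in [12, 14], put

$$
\rho=\max\Big\{j\le f:\sigma_j>\frac{j\lambda\kappa_j}{f+j\lambda}\Big\},\qquad
\alpha=\frac{\rho\lambda\kappa_\rho}{f+\rho\lambda}. \tag{3}
$$

Let $c=\alpha/\lambda$ and $D=\mathrm{Diag}(\sigma_1-\alpha,\dots,\sigma_\rho-\alpha)$. By (3), $D$ is positive definite and $\operatorname{Tr}D=fc$.

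Set $\beta=0$ if $\rho<f$, and $\beta=\sigma_f-\alpha$ if $\rho=f$. The *gap* is

$$
\gamma=\alpha+\beta-\sigma_{\rho+1}=
\begin{cases}
\alpha-\sigma_{\rho+1}&\text{if }\rho<f,\\
\sigma_\rho-\sigma_{\rho+1}&\text{if }\rho=f.
\end{cases} \tag{4}
$$

We always have $\gamma\ge0$. Indeed, when $\rho<f$, the failure of the inequality in (3) at $j=\rho+1$ rearranges to $\sigma_{\rho+1}\le\alpha$.

Orthogonal changes of basis in the input and output spaces preserve distances, $A^TA$ and $B^TB$. By the singular value decomposition we may therefore assume that

$$
Y=\begin{pmatrix}D+\alpha I&0\\0&\sigma_{\rho+1}N\end{pmatrix},
\qquad\text{and we put}\qquad
Z=\begin{pmatrix}D&0\\0&0\end{pmatrix}. \tag{5}
$$

Here $N$ has operator norm at most one, and blocks may be empty.

Let $A_1,B_1$ be the first $\rho$ rows of $A,B$, and let $A_2,B_2$ be the remaining rows. We call $(A_1,B_1)$ the *head* of $W$ and $\xi=\binom{A_2}{B_2}$ its *tail*.

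### 2.3 Balanced and regular minimizers

Let $M$ be the set of global minimizers of $\mathcal I$. The *balanced* minimizers are $M_b=\{W\in M:A^TA=B^TB\}$.

**Definition 1.** The *graph* of a matrix with $f$ columns has vertices $1,\dots,f$, and joins $i\ne j$ when columns $i$ and $j$ are not orthogonal. The matrix is *regular* if its graph is connected or has no edges. A minimizer $(A,B)$ is *regular* if $A$ is.

Rescaling does not change the graph.

## 3 Results

### 3.1 Assumptions

**Assumption 1.** The gap $\gamma$ is nonzero.

In [14] it is assumed that the positive singular values of $Y$ are distinct, and that an orthogonal factor of some balanced minimizer has no zero entries. We need neither condition.

Assumption 1 is not listed in [14], but the proof there takes $\gamma$ to be strictly positive. For distinct singular values it can fail only when $\rho<f$ and $\sigma_{\rho+1}=\alpha$. Appendix A shows that exponential convergence then fails near every minimizer. Theorem 1 therefore covers every case in which the original statement is true.

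### 3.2 Convergence rate of the gradient flow

For $W\in M$, let $\mu_W$ be the smallest positive eigenvalue of $\nabla^2\mathcal I(W)$. Let $\zeta_W$ be the smallest positive eigenvalue of the diagonal block of $\nabla^2\mathcal I(W)$ that belongs to the head.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Regular minimizers are generic. They are dense in $M$, and the other minimizers form an algebraic set of lower dimension than $M$. The same holds within $M_b$.*

*(b) Let $W\in M$ be regular, let $U\subseteq\mathcal P$ be a neighborhood of $W$, and let $0<\omega<\mu_W$. Every solution of (2) that starts sufficiently close to $W$ satisfies*

$$
d(\theta_t,U\cap M)\le \mathrm e^{-\omega t}\,d(\theta_0,U\cap M)\qquad\text{for all }t\ge0. \tag{6}
$$

*(c) If moreover $W\in M_b$, then $\mu_W\ge\omega_W$, with equality unless $e=h=\rho$, where*

$$
\omega_W=\min\{2\gamma,\zeta_W\}=
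\begin{cases}
\min\Big\{\dfrac{2\lambda\kappa_\rho\rho}{f+\lambda\rho}-2\sigma_{\rho+1},\ \zeta_W\Big\}&\text{if }\rho<f,\\[2mm]
\min\{2(\sigma_\rho-\sigma_{\rho+1}),\ \zeta_W\}&\text{if }\rho=f.
\end{cases} \tag{7}
$$

We also recover the closed form for a single output [14, Proposition 1].

**Proposition 1.** *If $e=1$, then Assumption 1 holds and every minimizer is regular. For $W\in M_b$ we have $\omega_W=2\lambda\sigma_1/(f+\lambda)$ if $f\ge2$, and $\omega_W=2\sigma_1$ if $f=1$.*

### 3.3 Discussion

Let us check that Theorem 1 gives the statement in [14]. The initial points there range over a set $V_{R/2,\delta}(W)$ that lies within distance $R+\delta$ of $W$. Part (b) covers this set for all small $R$ and $\delta$. For balanced $W$, part (c) allows the rate $\omega_U=\omega_W-\epsilon$ for every $\epsilon\in(0,\omega_W)$.

The constant $\zeta_W$ is also the same. In [14] it is the minimum of the Hessian form over unit head directions normal to $M$. By the quadratic growth proved below, a vector $k$ lies in $\ker\nabla^2\mathcal I(W)$ exactly when $d(W+sk,M)=o(s)$. The kernel is thus the tangent space, and the two definitions agree.

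Irregular minimizers require a coincidence in the data. In the notation of Section 4, suppose that $j$ columns of a frame, with $0<j<f$, are orthogonal to the others. They span a proper $D$-invariant subspace on which $D$ has trace $jc$. Hence every minimizer is regular unless a nonempty proper subfamily of $\sigma_1-\alpha,\dots,\sigma_\rho-\alpha$ sums to an integer multiple of $c$.

## 4 Proofs

### 4.1 Overview

- *Step 1.* Quadratic growth gives convergence at every rate below the smallest positive eigenvalue of the Hessian.
- *Steps 2, 3.* Completing squares shows that the minimizers are rescaled frames with columns of equal length. Plane rotations show that such frames exist and that the regular ones are dense.
- *Step 4.* The same squares give quadratic growth at regular minimizers.
- *Steps 5, 6.* We read off the eigenvalue $2\gamma$ from the gradient and conclude.

### 4.2 Key steps

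The propositions below are proved in Appendix B.

***Step 1.*** We begin with a general fact about gradient flows. It does not assume that the minimizers form a manifold.

**Proposition 2.** *Let $F$ be a $C^2$ function on a Euclidean space, with set of global minimizers $M$. Suppose that $W\in M$ and that, for some constant $C$,*

$$
d(x,M)^2\le C\,\big(F(x)-\min F\big)\qquad\text{for all }x\text{ near }W. \tag{8}
$$

*Let $U$ be a neighborhood of $W$, and let $\omega>0$ be smaller than every positive eigenvalue of $\nabla^2F(W)$. Then every solution of $\dot\theta=-\nabla F(\theta)$ that starts sufficiently close to $W$ exists for all $t\geq 0$ and satisfies (6).*

***Step 2.*** The minimizers will be described by the set of *frames*

$$
\mathcal F=\big\{G=(g_1,\dots,g_f)\in\mathbb R^{\rho\times f}: GG^T=D,\ \|g_i\|^2=c\text{ for all }i\big\}.
$$

If the graph of one frame has no edges, then $G^TG=cI_f$. In that case $\rho=f$, $D=cI_f$ and $\mathcal F=\{G:GG^T=D\}$, and no frame has an edge.

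**Proposition 3.** *The set $\mathcal F$ is nonempty, and its regular elements are dense in it. For each regular $G\in\mathcal F$ there is a constant $C$ such that all matrices $G'$ near $G$ satisfy*

$$
d(G',\mathcal F)\le C\Big(\|G'G'^T-D\|+\sum_i\big|\|g_i'\|^2-c\big|\Big). \tag{9}
$$

***Step 3.*** We complete squares on the set $\mathcal P_{db}=\{W:\|a_i\|=\|b_i\|\text{ for all }i\}$ of *diagonally balanced* weights. Define

$$
\mathcal E=\|AB^T-Z\|^2+\alpha\|\xi\|^2+\alpha\|A_1-B_1\|^2+\lambda\sum_i\big(\|a_i\|^2-c\big)^2. \tag{10}
$$

The zeros of $\mathcal E$ are the points $W_G$ given by $A_1=B_1=G\in\mathcal F$ and $\xi=0$. Put $q=2\langle N,A_2B_2^T\rangle$ and $\mathcal I_*=\|Y\|^2-\|Z\|^2-f\lambda c^2$.

**Proposition 4.** *On $\mathcal P_{db}$,*

$$
\mathcal I-\mathcal I_*=\mathcal E-\sigma_{\rho+1}\,q\ \ge\ \frac{\gamma}{\alpha+\beta}\,\mathcal E. \tag{11}
$$

*Under Assumption 1, we have $\min\mathcal I=\mathcal I_*$ and*

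$$
M_b=\{W_G:G\in\mathcal F\},\qquad M=\bigcup_Q\pi_Q(M_b). \tag{12}
$$

***Step 4.*** The excess risk controls $\mathcal E$ by (11), and $\mathcal E$ controls the distance to $M$ by (9).

**Proposition 5.** *Under Assumption 1, $F=\mathcal I$ satisfies (8) at every regular minimizer.*

***Step 5.*** Differentiating (1) with respect to the tail gives

$$
\begin{aligned}
\nabla_{A_2}\mathcal I&=2A_2\big(B^TB+\lambda\,\mathrm{Diag}(B^TB)\big)-2\sigma_{\rho+1}NB_2,\\
\nabla_{B_2}\mathcal I&=2B_2\big(A^TA+\lambda\,\mathrm{Diag}(A^TA)\big)-2\sigma_{\rho+1}N^TA_2.
\end{aligned} \tag{13}
$$

Regarding the two matrices in parentheses as coefficients, write this as $\nabla_\xi\mathcal I=K(W)\xi$ with $K(W)$ a symmetric operator. At a point with $\xi=0$, the Hessian is therefore block diagonal for the splitting into head and tail, and its tail block is $K(W)$. At $W_G$,

$$
K(W_G)\,\xi=2\,\xi\,(G^TG+\alpha I)-2\sigma_{\rho+1}\begin{pmatrix}0&N\\N^T&0\end{pmatrix}\xi. \tag{14}
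$$

This is a right multiplication minus a left multiplication, both by symmetric matrices. Its eigenvalues are thus the differences of their eigenvalues. Since $GG^T=D$, the least eigenvalue of $G^TG$ is $\beta$. The largest eigenvalue of the matrix acting on the left is $2\sigma_{\rho+1}$. So the least eigenvalue of the tail block is $2(\beta+\alpha-\sigma_{\rho+1})=2\gamma$, unless $e=h=\rho$ and there is no tail.

***Step 6.*** *Proof of Theorem 1.* Density in (a) follows from Proposition 3 and (12). If some frame has no edges, then all minimizers are regular. Otherwise, the irregular minimizers are those for which some nonempty proper set $J$ of hidden nodes satisfies $\langle a_i,a_j\rangle=0$ for all $i\in J$, $j\notin J$. They form an algebraic subset of the algebraic set $M=\{\mathcal I=\mathcal I_*\}$.

This subset has lower dimension because $\dim(\overline T\setminus T)<\dim T$ for every nonempty semialgebraic set $T$ [2, Proposition 2.8.13]. We apply this with $T$ the set of regular minimizers. The argument for $M_b$ is the same.

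The numbers $\mu_W$ and $\zeta_W$ exist because the head block has the diagonal entry $2(1+\lambda)\|b_1\|^2$, which is positive by (12). Part (b) follows from Propositions 2 and 5, and part (c) from Step 5. ∎

*Proof of Proposition 1.* Here $\rho=1$, $\sigma_2=0$ and $\alpha=\lambda\sigma_1/(f+\lambda)$. Thus $\gamma=\alpha$ if $f\ge2$, and $\gamma=\sigma_1$ if $f=1$. The columns of a frame are nonzero scalars, so its graph is complete.

On $\{\xi=0\}$ the risk equals $\varphi(z)=(\sigma_1-\sum_i z_i)^2+\lambda\|z\|^2$, where $z_i=(A_1)_i(B_1)_i$. At $W_G$ the Jacobian $J$ of $z$ satisfies $JJ^T=2cI$. Hence $\nabla\varphi=0$ there, and the head block is $J^T(\nabla^2\varphi)J$. Its positive eigenvalues are those of $4c(\lambda I+\mathbf 1\mathbf 1^T)$, namely $4\sigma_1$ and, if $f\ge2$, also $4\alpha$. Therefore $\zeta_W=4\gamma$ and $\omega_W=2\gamma$. ∎

## 5 Conclusion

On diagonally balanced weights, the dropout penalty is weight decay plus a penalty on unequal node sizes. The resulting inequality (11) determines the minimizers and, together with the frame estimate (9), gives quadratic growth near the regular ones. This proves the theorem of Senen-Cerda and Sanders with its original rate whenever that rate is positive, including for data with repeated singular values.

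# Appendix

## A On the assumption

Take $e=f=h=2$, $\lambda=1$ and $Y=\mathrm{Diag}(3,1)$. Then $\rho=1$ and $\alpha=1=\sigma_2$, so $\gamma=0$. Both assumptions of [14] hold: the singular values are distinct, and the frame $G=(1,1)$ has a rotation by $\pi/4$ as its orthogonal factor. The next result shows that such cases must be excluded. A similar exception is known for weight decay [5].

**Proposition 6.** *Suppose that $\rho<f$ and $\gamma=0$, and let $W\in M$. There is a unit vector $k$ with the following property. For all small $s>0$, the point $\theta_0=W+sk$ has distance $s$ from $M$, and there is no $\omega>0$ for which its trajectory satisfies $d(\theta_t,M)\le s\,\mathrm e^{-\omega t}$ for all $t\geq0$.*

*Proof.* First, (12) remains valid. Since $\sigma_{\rho+1}=\alpha$ and $q\le\|\xi\|^2$, the identity in (11) gives $\mathcal I-\mathcal I_*\ge\|AB^T-Z\|^2$ on $\mathcal P_{db}$. So $\mathcal I=\mathcal I_*$ forces $A_2B_2^T=0$, then $q=0$, and then $\mathcal E=0$. The last paragraph of Appendix B.3 now applies unchanged. In particular, $\|\xi\|\le d(\theta,M)$ at every point $\theta$.

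By (14), $K(W_G)$ is positive semidefinite and singular, and its spectrum does not depend on $G$. Rescaling changes this Hessian block by a congruence. Hence $K$ is positive semidefinite and singular with constant rank on $M$. Let $k$ be a unit tail direction in $\ker K(W)$. Then $d(W+sk,M)=s$.

The flow decreases $\mathcal I$, and it conserves each $\|a_i\|^2-\|b_i\|^2$ by invariance under rescaling. So the trajectories with $s\le1$, and their nearest points in $M$, stay in a fixed compact set. At the minimizers in that set, the positive eigenvalues of $K$ are at least some $m>0$. Write $d=d(\theta_t,M)$ and $K=K(\theta_t)$. Comparison with a nearest minimizer gives

$$
K^2\succeq mK-Cd\,I,\qquad \|\dot K\|\le Cd,
$$

with $C$ independent of $s$ and $t$.

As $\dot\xi=-K\xi$, the tail never vanishes. The quotient $r=\langle\xi,K\xi\rangle/\|\xi\|^2$ is bounded, has $r(0)=O(s)$, and satisfies

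$$
\dot r=2r^2+\frac{\langle\xi,\dot K\xi\rangle-2\|K\xi\|^2}{\|\xi\|^2}\le-2r(m-r)+3Cd.
$$

Take $s$ so small that $r(0)<m/2$ and $3Cs<m^2/2$. Suppose that $d\le s\,\mathrm e^{-\omega t}$ for some $\omega>0$. Then $r$ never reaches $m/2$, and therefore

$$
\frac{\mathrm d}{\mathrm dt}\log\big((m-r)\|\xi\|^2\big)=-\frac{\dot r}{m-r}-2r\ge-\frac{6C}{m}\,d.
$$

The right side is integrable, so $\|\xi\|$ stays bounded away from zero. This contradicts $\|\xi\|\le d\to0$. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 2 – From growth to convergence

Let $H=\nabla^2F(W)$, which is positive semidefinite. We claim that for all $x$ near $W$ and every point $y\in M$ nearest to $x$,

$$
\langle\nabla F(x),x-y\rangle\ge\omega\|x-y\|^2. \tag{15}
$$

Suppose that (15) fails for pairs $(x_n,y_n)$ with $x_n\to W$. Then $y_n\to W$ and $d_n=\|x_n-y_n\|>0$. Pass to a subsequence along which $v_n=(x_n-y_n)/d_n$ tends to a unit vector $v$. Since $\nabla F(y_n)=0$, we have $\nabla F(x_n)/d_n\to Hv$. Thus $\langle Hv,v\rangle\le\omega$.

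Let $k\in\ker H$. Taylor's theorem gives $F(y_n+d_nk)-\min F=o(d_n^2)$. By (8), $d(y_n+d_nk,M)=o(d_n)$, and so

$$
d_n=d(x_n,M)\le d_n\|v_n-k\|+o(d_n).
$$

Hence $\|v-k\|\ge\|v\|$ for every $k\in\ker H$, which means that $v\perp\ker H$. But then $\langle Hv,v\rangle>\omega$. This contradiction proves (15).

Choose $R>0$ such that (15) holds when $\|x-W\|\le R$, and such that $U$ contains the closed ball of radius $2R$ about $W$. The nearest minimizers of such $x$ lie in that ball, so $d(x,M)=d(x,U\cap M)$. Let $L$ be a Lipschitz constant of $\nabla F$ on the ball.

The function $u(t)=d(\theta_t,M)^2$ is locally Lipschitz. If $y$ is a minimizer nearest to $\theta_t$, then $u(s)\le\|\theta_s-y\|^2$, with equality at $s=t$. As long as $\|\theta_t-W\|\le R$, it follows that

$$
u'(t)=-2\langle\nabla F(\theta_t),\theta_t-y\rangle\le-2\omega u(t)\qquad\text{for almost every }t.
$$

This gives (6) during that time. It also gives $\|\dot\theta_t\|\le L\,\mathrm e^{-\omega t}\|\theta_0-W\|$, whence $\|\theta_t-W\|\le(1+L/\omega)\|\theta_0-W\|$. If the last quantity is less than $R$, the trajectory remains within distance $R$ of $W$ forever. ∎

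### B.2 Proof of Proposition 3 – Frames

Replacing two columns $g_i,g_j$ by

$$
g_i\cos\phi+g_j\sin\phi,\qquad -g_i\sin\phi+g_j\cos\phi
$$

preserves $GG^T$ and $\|g_i\|^2+\|g_j\|^2$. We call this a rotation of the pair.

*Existence* (a special case of Horn's theorem [8]). Minimize $\sum_i\|g_i\|^4$ over the compact set $\{G:GG^T=D\}$, which is nonempty because $\rho\le f$. A rotation by $\pi/2$ exchanges the lengths of two columns, so some rotation makes them equal. If they were unequal, this lowers the sum. At the minimum, all squared lengths therefore equal $\operatorname{Tr}D/f=c$.

*Density.* In a nonempty relatively open subset of $\mathcal F$, choose a frame with the largest number of edges. If it is not regular, it has an edge $\{i,l\}$ and a vertex $j$ in another component. The columns $g_i,g_j$ are orthogonal and equally long, so rotating them keeps the matrix in $\mathcal F$. A small nonzero rotation retains every edge and creates the edge $\{j,l\}$. This contradicts the choice of the frame.

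*The estimate (9).* Suppose first that the graph of $G$ is connected. Consider the map

$$
\Psi(G')=\big(G'G'^T-D,\ (\|g_i'\|^2-c)_{i<f}\big)
$$

into the product of the symmetric $\rho\times\rho$ matrices with $\mathbb R^{f-1}$. Its zero set is $\mathcal F$, since $\operatorname{Tr}D=fc$ determines the last length.

Let $(S,\ell)$ be orthogonal to the image of the differential of $\Psi$ at $G$. Put $\ell_f=0$ and $\Lambda=\mathrm{Diag}(\ell_1,\dots,\ell_f)$. Orthogonality says that $SG+G\Lambda=0$. Then $G^TG\Lambda=-G^TSG$ is symmetric, so

$$
\langle g_i,g_j\rangle(\ell_i-\ell_j)=0\qquad\text{for all }i,j.
$$

Connectedness gives $\Lambda=0$. Then $SD=SGG^T=0$, so $S=0$. The differential is thus surjective.

By the inverse function theorem, the components of $\Psi$ are part of a smooth coordinate system near $G$. Setting these coordinates to zero moves $G'$ by $O(\|\Psi(G')\|)$ to a point of $\mathcal F$. This proves (9).

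If the graph has no edges, then $\mathcal F$ is the zero set of $G'G'^T-D$ alone, by Step 2. The same argument applies to that map, with $\Lambda=0$ from the start. ∎

### B.3 Proof of Proposition 4 – Completing the squares

Let $W\in\mathcal P_{db}$ and $X=AB^T$. From $\lambda c=\alpha$ and from (5), respectively,

$$
\begin{aligned}
\lambda\sum_i\|a_i\|^2\|b_i\|^2&=\lambda\sum_i(\|a_i\|^2-c)^2+\alpha\big(\|A\|^2+\|B\|^2\big)-f\lambda c^2,\\
\|Y-X\|^2&=\|X-Z\|^2-2\alpha\langle A_1,B_1\rangle-\sigma_{\rho+1}q+\|Y\|^2-\|Z\|^2.
\end{aligned}
$$

Their sum is the identity in (11). Next we claim that

$$
q\le\|\xi\|^2\qquad\text{and}\qquad\beta q\le\|X-Z\|^2.
$$

The first bound holds because $q\le2\|A_2\|\|B_2\|$. The second is trivial if $\rho<f$.

For $\rho=f$ we use the Eckart–Young theorem [7]: keeping the $f$ largest terms of a singular value decomposition gives a nearest matrix of rank at most $f$. All diagonal entries of $D$ are at least $\beta$, so $Z$ is such a truncation of $Z'=\begin{pmatrix}D&0\\0&\beta N\end{pmatrix}$. Since $X$ has rank at most $f$,

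$$
0\le\|X-Z'\|^2-\|Z-Z'\|^2=\|X-Z\|^2-\beta q.
$$

The two bounds give $(\alpha+\beta)q\le\mathcal E$. By (4), this proves the inequality in (11).

Now let $\gamma>0$. Since $\mathcal F\ne\emptyset$, the minimum of $\mathcal I$ on $\mathcal P_{db}$ is $\mathcal I_*$, and it is attained exactly at the points $W_G$.

Any $W\in\mathcal P$ can be moved into $\mathcal P_{db}$ without changing $\mathcal I$: rescale the nodes at which $a_i$ and $b_i$ are both nonzero, and set both vectors to zero at the other nodes. Thus $\min\mathcal I=\mathcal I_*$, and $W\in M$ exactly when the resulting point is some $W_G$. Frames have no zero columns, so in that case only rescaling was used. Finally, every $W_G$ is balanced, and balanced weights lie in $\mathcal P_{db}$. This proves (12). ∎

### B.4 Proof of Proposition 5 – Quadratic growth

Let $G$ be a regular frame. First take $x=(A,B)\in\mathcal P_{db}$ near $W_G$, and put $\eta=(\mathcal I(x)-\mathcal I_*)^{1/2}$. By (10) and (11), each of

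$$
A_1B_1^T-D,\qquad \xi,\qquad A_1-B_1,\qquad \|a_i\|^2-c
$$

is $O(\eta)$. Hence $A_1A_1^T-D=O(\eta)$, and the columns of $A_1$ have squared lengths $c+O(\eta)$. By (9), some frame $G'$ lies within $O(\eta)$ of $A_1$. Then $d(x,M)\le\|x-W_{G'}\|=O(\eta)$.

Now let $x=(A,B)$ be any point near a rescaling $W$ of $W_G$, and put $Q_{ii}=(\|a_i\|/\|b_i\|)^{1/2}$. Then $x'=\pi_Q^{-1}x$ lies in $\mathcal P_{db}$. As $x\to W$, we have $x'\to W_G$, and the linear maps $\pi_Q$ remain bounded. These maps preserve $M$ and $\mathcal I$, so

$$
d(x,M)^2=O\big(d(x',M)^2\big)=O\big(\mathcal I(x')-\mathcal I_*\big)=O\big(\mathcal I(x)-\mathcal I_*\big).
$$

By (12), every regular minimizer is such a point $W$. ∎
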